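\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[sort,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Ito}{\mathcal{I}_K}
\newcommand{\Wass}{\mathcal{W}_1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\osc}{\operatorname{osc}}

\title{Generalisation and Consistency for SDE-GANs:\\ Smooth Activations versus the ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

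\begin{document}
\maketitle

\begin{abstract}
An SDE-GAN fits a Neural SDE by playing it against a Neural CDE discriminator. Kidger, Foster, Li and Lyons (2021) clip the weights of this discriminator, making its vector fields $1$-Lipschitz, with the aim of minimising a Wasserstein distance. We determine which notion of convergence the clipped loss induces and how many samples it needs. Both depend on the smoothness of the activation function. We consider discriminators of fixed depth and arbitrary width, with bounded biases and a final $\tanh$, solved exactly along the linear interpolation of $N$ observations of an It\^o process with bounded coefficients. First, for smooth activations, $n$ samples determine the loss to within $O(n^{-1/2})$, with a constant independent of the width, the hidden dimension and $N$. Second, for LipSwish the loss induces Wasserstein convergence as $N\to\infty$, and a well-specified SDE-GAN trained to optimality is consistent, at an explicit logarithmic rate. Third, both conclusions fail for the ReLU under the same clipping, given two or more hidden layers and non-degenerate noise. The number of samples needed for a small fixed accuracy is then $\exp(\Theta(\sqrt N))$, and as $N\to\infty$ the loss induces convergence in total variation on every interval $[0,t]$ ending before the terminal time.
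\end{abstract}

\section{Introduction}

\paragraph{Neural SDEs as GANs} A Neural SDE turns Brownian noise into a random path by means of a learnt drift and diffusion. In an SDE-GAN \citep{sde-gan} it is trained against a neural controlled differential equation (CDE) \citep{ncde}, which reads a path and returns a score. The loss is the largest difference in mean score that such a discriminator can produce between generated and observed paths.

\paragraph{Clipping} The discriminator has to be constrained for this loss to be meaningful. \citet{source} proposed clipping its weights so that its vector fields are $1$-Lipschitz, with the intention of obtaining a Wasserstein GAN \citep{wgan} on path space. They preferred the LipSwish activation \citep{lipswish} to the ReLU because their numerical solver needs smooth vector fields. Their experiments support the method, but leave two basic questions open. In what sense are two laws close when the clipped loss between them is small? And how much data is needed to estimate this loss?

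\paragraph{Rough inputs} The Lipschitz constant of the vector fields does not settle either question. Gr\"onwall's inequality bounds the sensitivity of a CDE by an exponential of the \emph{length} of its input, and a diffusion observed at $N$ times has length of order $\sqrt N$. Estimates of this kind carry a factor $e^{C\sqrt N}$, so they become empty in the continuous-time regime for which Neural SDEs were designed.

\subsection{Contributions}
We answer both questions, in the setting of Section \ref{sec:background}. The factor $e^{C\sqrt N}$ turns out to be unnecessary for smooth activations and unavoidable for the ReLU. See Table \ref{table:summary}.

For smooth activations we prove an $n^{-1/2}$ generalisation bound for Neural CDEs which is uniform in the size of the network and in the sampling frequency (Theorem \ref{thm:smooth-gen}). The weights need only have bounded row sums; they need not be small. We then show that the clipped LipSwish loss induces Wasserstein convergence, and deduce that SDE-GANs are consistent (Theorem \ref{thm:smooth-metric} and Corollary \ref{cor:consistent}).

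For the ReLU we construct clipped discriminators which use the roughness of their own input to amplify a signal by a factor $e^{c\sqrt N}$. They can memorise $e^{c\sqrt N}$ samples (Theorem \ref{thm:relu-gen}), and in the limit they detect differences in total variation (Theorem \ref{thm:relu-metric}). So $1$-Lipschitz vector fields do not suffice to make an SDE-GAN a Wasserstein GAN.

\begin{table}[h]
\centering
\caption{The clipped loss on non-degenerate It\^o processes with bounded coefficients. The depth is fixed and at least two. The accuracy $\varepsilon$ is a small constant in the second row.}\label{table:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Activation & Samples for accuracy $\varepsilon$ & Convergence induced as $N\to\infty$\\\midrule
LipSwish & $O(\varepsilon^{-2})$, for every $N$ & Wasserstein\\
ReLU & $\exp(\Theta(\sqrt N))$ & Total variation on $[0,t]$, for all $t<1$\\\bottomrule
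\end{tabular}
\end{table}

\section{Background}\label{sec:background}

\subsection{Data and generators}
Fix the data dimension $y$ and a constant $K\geq1$. Let $\Ito$ be the set of laws on $C([0,1];\reals^y)$ of It\^o processes
\[
Y_t=\int_0^t b_s\,\dd s+\int_0^t\sigma_s\,\dd W_s,
\]
where $b$ and $\sigma$ are progressively measurable and bounded by $K$ in Euclidean norm. The filtration and the dimension of $W$ are arbitrary, and $Y$ need not be Markov. For suitable $K$ this covers the output of a Neural SDE with hidden state, if its vector fields and their first derivatives are bounded and its initial value is subtracted. We call the law \emph{non-degenerate} if the first row of $\sigma$ always has squared norm at least $1/K$.

The path is observed at the \emph{grid times} $0,1/N,\ldots,1$, and $Y^{(N)}$ denotes its linear interpolation. We write $P_n$ for the empirical measure of $n$ independent samples from $P$.

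\subsection{Clipped discriminators}
A discriminator is a functional $F(Y)=m\cdot H_1$, where $H_0$ is a fixed vector and
\begin{equation}\label{eq:cde}
\dd H_t=f(t,H_t)\,\dd t+g(t,H_t)\,\dd Y^{(N)}_t .
\end{equation}
Here $f$ and $g$ are MLPs with $L\geq1$ hidden layers, activation $\rho$, and a final $\tanh$ as in \citep{sde-gan}. The depth $L$ is fixed. The dimension of $H$ and the widths of the layers are unrestricted.

\begin{definition}
A discriminator is \emph{$\Lambda$-bounded} if $m$ and every row of every weight matrix have $\ell^1$ norm at most $\Lambda$, and all biases and all entries of $H_0$ lie in $[-\Lambda,\Lambda]$. It is \emph{clipped} if it is $1$-bounded and, in each linear map including $m$, every weight is at most $1/(\text{number of inputs})$ in absolute value.
\end{definition}

This is the entrywise clipping of \citep[Section 5]{source}, normalised so that each linear map is a contraction in the maximum norm. We also bound the biases. The SDE-GAN loss is
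\[
D_N(P,Q)=\sup_{F\text{ clipped}}\big|\E_P F-\E_Q F\big| .
\]
We compare it with the Wasserstein distance $\Wass$ for the uniform norm on paths, and with the total variation distance $\TV_t$ between the laws restricted to $[0,t]$.

We call $\rho$ \emph{smooth} if it is $C^3$ and $\rho',\rho'',\rho'''$ are bounded. Examples are $\tanh$, softplus, and the LipSwish function $\rho(x)=0.909\,x/(1+e^{-x})$.

\subsection{Earlier work}
\paragraph{Generalisation} The trade-off between the strength of a discriminator class and its sample complexity was studied by \citet{arora} and \citet{zhang}. Width-independent Rademacher bounds are known for feedforward networks \citep{bartlett,golowich} and for residual networks and their continuous limits \citep{e-ma-wu}. They rest on the contraction principle, and hold for the ReLU. For Neural CDEs, the closest result is that of \citet{bleistein}, whose bound grows with the size of the network and exponentially with the variation of the input. \citet{fermanian} use signatures to treat recurrent networks with smooth activations, under a smallness condition and for inputs of bounded variation. Neither bound stays finite for diffusion inputs as $N\to\infty$.

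\paragraph{Distances on path space} Other losses for stochastic processes use signature kernels \citep{chevyrev,issa}, unitary developments \citep{pcfgan}, or bounded predictable integrands \citep{emery}. We know of no earlier description of the convergence induced by the clipped Neural CDE loss.

\section{Smooth activations}

\paragraph{Generalisation} Our first result applies to all $\Lambda$-bounded discriminators.

\begin{theorem}\label{thm:smooth-gen}
Let $\rho$ be smooth and $\Lambda\geq1$. There is a constant $C$, depending only on $y,K,L,\Lambda,\rho$, such that for all $P\in\Ito$ and all $n,N\geq1$,
\[
\E\sup_{F\ \Lambda\text{-bounded}}\big|\E_{P_n}F-\E_PF\big|\leq\frac{C}{\sqrt n}.
\]
In particular $\E D_N(P_n,P)\leq Cn^{-1/2}$.
\end{theorem}

The usual layer-by-layer argument cannot give this, as it takes absolute values of the increments of $Y$ and so loses the cancellation between them. We instead run every discriminator on every sample at once, and view the result as a single differential equation. Its state space is given a norm that incorporates Rademacher complexity, and in this norm the neural vector fields have two bounded derivatives. A rough path estimate in the style of \citet{davie} then shows that the complexity at most doubles over a short interval. Each sample runs on its own clock, so that the number of doublings is controlled by a count like that of \citet{cll}. This count has all exponential moments, uniformly in $N$. The proof is in Appendix \ref{app:gen}.

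\paragraph{The induced convergence} Although the class is statistically small, it still separates laws.

\begin{theorem}\label{thm:smooth-metric}
Let $\rho$ be LipSwish. There is a constant $C=C(y,K,L)$ such that for all $P,Q\in\Ito$ and $N\geq1$,
\begin{equation}\label{eq:modulus}
\Wass(P,Q)\leq C\Big(\log\big(2+1/D_N(P,Q)\big)\Big)^{-1/6}+CN^{-2/5}.
\end{equation}
Conversely, if $P_j,Q_j\in\Ito$ and $\Wass(P_j,Q_j)\to0$, then $\sup_ND_N(P_j,Q_j)\to0$.
\end{theorem}

For \eqref{eq:modulus} we encode a path as a string of random bits, drawn at ordered random times. The path can be approximately recovered from the string, and the probability of each string is an iterated integral that a clipped discriminator can approximate, up to scale. Reading iterated integrals as probabilities is an idea from signature inversion \citep{lyons-xu}. The proof is in Appendix \ref{app:metric}.

\begin{corollary}[Consistency]\label{cor:consistent}
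Let $\rho$ be LipSwish, let $\mathcal Q\subseteq\Ito$ be any class of generators, and let $P\in\Ito$ lie in its $\Wass$-closure. Suppose that the estimator $\widehat Q\in\mathcal Q$ minimises $D_N(\,\cdot\,,P_n)$ over $\mathcal Q$ to within $n^{-1/2}$. Then, with $C=C(y,K,L)$,
\[
\E D_N(\widehat Q,P)\leq Cn^{-1/2},\qquad \E\Wass(\widehat Q,P)\leq C(\log 2n)^{-1/6}+CN^{-2/5}.
\]
\end{corollary}
\begin{proof}
The converse part of Theorem \ref{thm:smooth-metric} gives $\inf_{Q\in\mathcal Q}D_N(Q,P)=0$. Hence $D_N(\widehat Q,P)\leq2D_N(P_n,P)+n^{-1/2}$, and Theorem \ref{thm:smooth-gen} gives the first bound. It follows that $D_N(\widehat Q,P)\leq n^{-1/4}$ outside an event of probability $Cn^{-1/4}$. Now apply \eqref{eq:modulus} and the fact that $\Ito$ has bounded $\Wass$-diameter.
\end{proof}

\paragraph{The loss is much smaller than $\Wass$} Under Wiener measure $P$, every ball of radius $r$ has mass at most $Ce^{-c/r^2}$. So $\Wass(P_n,P)\geq c(\log 2n)^{-1/2}$, whereas $\E D_N(P_n,P)\leq Cn^{-1/2}$ for every $N$. Clipped LipSwish discriminators therefore do not approximate the value of the Wasserstein distance, however wide they are.

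\section{The ReLU}
Now let $\rho(x)=\max(x,0)$. The vector fields of a clipped discriminator remain bounded and $1$-Lipschitz.

\paragraph{Generalisation} For this activation the Gr\"onwall bound has the correct exponent.

\begin{theorem}\label{thm:relu-gen}
Let $\rho$ be the ReLU and $L\geq2$. There are constants $c,C>0$, depending only on $y,K,L$, such that for every non-degenerate $P\in\Ito$,
\[
\E D_N(P_n,P)\leq\frac{e^{C\sqrt N}}{\sqrt n}\quad\text{for all }n,N,\qquad\qquad
\E D_N(P_n,P)\geq c\quad\text{if }\ 2n\leq e^{c\sqrt N}.
\]
\end{theorem}

\paragraph{The induced convergence} As the observations become dense, the loss behaves like total variation.

\begin{theorem}\label{thm:relu-metric}
Let $\rho$ be the ReLU and $L\geq2$. Let $P,Q\in\Ito$ with $P$ non-degenerate, and let $0<t<1$. Then, with $C=C(y,K,L)$,
\begin{equation}\label{eq:tv-upper}
D_N(P,Q)\leq C\sqrt{\TV_t(P,Q)}+C\sqrt{1-t+1/N}.
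\end{equation}
For each $v>0$ there is $c=c(y,K,L,t,v)>0$ such that
\begin{equation}\label{eq:tv-lower}
\TV_t(P,Q)\geq v\quad\Longrightarrow\quad\liminf_{N\to\infty}D_N(P,Q)\geq c .
\end{equation}
Hence for a sequence of such pairs, $\limsup_ND_N(P_j,Q_j)\to0$ if and only if $\TV_t(P_j,Q_j)\to0$ for every $t<1$.
\end{theorem}

For example, the laws of $W$ and $(1+\varepsilon)W$ are at Wasserstein distance $O(\varepsilon)$, but are mutually singular. Their LipSwish loss tends to zero with $\varepsilon$, uniformly in $N$. Their limiting ReLU loss exceeds a fixed constant for every $\varepsilon\in(0,1]$. This is the kind of discontinuity that Wasserstein GANs were introduced to avoid.

\paragraph{The amplifier} Both lower bounds use the identity $\int_s^t\operatorname{sign}(x_r-x_s)\,\dd x_r=|x_t-x_s|$, valid for piecewise linear scalar paths $x$. In finance it underlies the stop-loss start-gain paradox \citep{carr}. If this bet is restarted after every $\delta$ units of time, then on a diffusion it earns about $\delta^{-1/2}$ per unit of time and stake. A clipped ReLU network can play it approximately, with the stake capped by a multiple of one hidden coordinate, which collects the winnings. If that coordinate starts at zero then it stays there. If it starts at $e^{-c\sqrt N}$ then, by repeatedly doubling the stake, it reaches a constant. Thus a decision made at an exponentially small amplitude becomes visible in the output. The construction is in Appendix \ref{app:relu}.

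\section{Discussion}
\subsection{The role of the activation}
The smooth activation of \citep{source} was chosen for a numerical reason. Theorems \ref{thm:relu-gen} and \ref{thm:relu-metric} show that the choice would matter even with an exact solver. They also show that no analysis based only on the bounds and Lipschitz constants of the vector fields can prove Theorem \ref{thm:smooth-gen}.

\subsection{Limitations}
The results concern the exact solution of \eqref{eq:cde} and the supremum over discriminators. They do not cover solver error, or say which discriminators gradient ascent will find. We have not optimised constants: those in the upper bounds grow quickly with $L$ and $\Lambda$, and those in the lower bounds are small. The exponent $1/6$ is not claimed to be sharp. Activations with regularity between Lipschitz and $C^3$ are left open.

\section{Conclusion}
On It\^o data with bounded coefficients, the clipped LipSwish discriminator generalises at the parametric rate, whatever its width and the sampling frequency, and it yields a consistent estimator in Wasserstein distance. With the ReLU and the same clipping, the loss instead behaves like total variation, and needs $\exp(\Theta(\sqrt N))$ samples.

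\appendix

\section{Preliminaries}

\subsection{Notation and standard results}
On vectors and matrices, $|\cdot|$ is the largest absolute entry. Constants $c,C>0$ may change from line to line. They depend only on the parameters listed in the statement being proved, and never on $n$, $N$ or the size of a network.

Let $X_t=(t,Y^{(N)}_t)$, with coordinates indexed by $0,\ldots,y$. Write $X_{st}=X_t-X_s$ and $\XX_{st}=\int_s^tX_{sr}\otimes\dd X_r$, and let $\Delta_l$ be the increment of $X$ over $[l/N,(l+1)/N]$. Chen's identity reads
\[
\XX_{st}=\XX_{su}+\XX_{ut}+X_{su}\otimes X_{ut}.
\]
We write $\|X\|_\alpha$ and $\|\XX\|_{2\alpha}$ for the H\"older seminorms, and $\len(X)$ for the length. The function
\[
\omega(s,t)=\sup_{\text{partitions of }[s,t]}\ \sum_{[u,v]}\Big(|X_{uv}|^{5/2}+|\XX_{uv}|^{5/4}\Big)
\]
is continuous and superadditive. Let $\nu(X)\geq1$ be the least number of intervals, each with $\omega\leq1$, into which $[0,1]$ can be divided.

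Besides the classical martingale and concentration inequalities, we use three results.
\begin{itemize}
\item \emph{Contraction} \citep[Theorem 4.12]{lt}. Let $\xi_i$ be independent uniform signs, let $T\subset\reals^n$ be bounded, and let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$. Then
\[
\E\sup_{u\in T}\Big|\sum_i\xi_i\varphi_i(u_i)\Big|\leq2\,\E\sup_{u\in T}\Big|\sum_i\xi_iu_i\Big|.
\]
\item \emph{Kolmogorov's criterion} \citep[Theorem 3.1]{fh}. Suppose $\|X_{st}\|_{L^q}\leq C_q|t-s|^{1/2}$ and $\|\XX_{st}\|_{L^q}\leq C_q|t-s|$ for every $q$. Then for $\alpha<1/2$, all moments of $\|X\|_\alpha$ and $\|\XX\|_{2\alpha}$ are bounded in terms of $\alpha$ and the $C_q$.
\item \emph{Lyons' continuity theorem} \citep[Theorem 8.5]{fh}. Let $\alpha\in(1/3,1/2)$, and fix $C^3_b$ vector fields on a Banach space and an initial condition. Then the solution of the associated differential equation is Lipschitz, on bounded sets of drivers, for the distance $\|X-X'\|_\alpha+\|\XX-\XX'\|_{2\alpha}$.
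\end{itemize}

\subsection{Interpolated It\^o processes}
\begin{lemma}\label{lem:moments}
Let $\alpha<1/2$ and $q,\lambda\geq1$. Uniformly over $P\in\Ito$ and $N\geq1$,
\[
\E\big[\|X\|_\alpha^q+\|\XX\|_{2\alpha}^q\big]\leq C,\qquad \E e^{\lambda\nu(X)}\leq C,\qquad \E e^{\lambda\len(X)}\leq e^{C\sqrt N}.
\]
\end{lemma}
\begin{proof}
For grid times $s<t$ we have $\XX_{st}=\sum_l\big(X_{s,l/N}\otimes\Delta_l+\frac12\Delta_l^{\otimes2}\big)$, summed over the grid cells in $[s,t]$. The Burkholder--Davis--Gundy inequality gives the hypotheses of Kolmogorov's criterion for such $s,t$. They also hold within a single cell, where $X$ is linear, and therefore for all $s,t$ by Chen's identity. This proves the first bound.

The same argument applies on $[s,1]$ conditionally on $\mathcal F_s$, for any grid time $s$. Since $\omega(s,t)\leq(\|X\|_{2/5}^{5/2}+\|\XX\|_{4/5}^{5/4})(t-s)$, with the seminorms taken on $[s,1]$, we obtain
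\begin{equation}\label{eq:short-gap}
\P\big(\omega(s,(s+\delta)\wedge1)>1\mid\mathcal F_s\big)\leq C\delta .
\end{equation}
Let $\tau_0=0$, and let $\tau_{j+1}$ be the first grid time with $\omega(\tau_j,\tau_{j+1})>1$, if there is one. These are stopping times. Let $S$ be the largest $j$ for which $\tau_j$ exists. If $S\geq k$, then at least half of the first $k$ gaps have length at most $2/k$. By \eqref{eq:short-gap} and a union bound, $\P(S\geq k)\leq2^k(C/k)^{k/2}$ for $k\geq C$. So $S$ has all exponential moments, uniformly in $N$.

Removing the last cell from $[\tau_j,\tau_{j+1}]$ leaves an interval with $\omega\leq1$, and also $\omega(\tau_S,1)\leq1$. A cell with increment $\Delta_l$ can be divided into at most $1+2|\Delta_l|$ intervals with $\omega\leq1$. Hence
\[
\nu(X)\leq C\Big(1+S+\sum_l|\Delta_l|\mathbf 1_{\{|\Delta_l|>1\}}\Big).
\]
Conditionally on the past, $\sqrt N\Delta_l$ has uniformly Gaussian tails. So the conditional mean of $\exp(\lambda|\Delta_l|\mathbf 1_{\{|\Delta_l|>1\}})$ is at most $1+C_\lambda/N$, and that of $\exp(\lambda|\Delta_l|)$ is at most $1+C_\lambda/\sqrt N$. Iterating the first estimate over $l$ and using Cauchy--Schwarz bounds $\E e^{\lambda\nu(X)}$. Iterating the second bounds $\E e^{\lambda\len(X)}$.
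\end{proof}

\subsection{Building clipped discriminators}
A \emph{layer} is either the state $H$ or a hidden layer of $f$ or $g$, and a \emph{unit} is a coordinate of a layer. The \emph{cost} of a unit is the largest absolute value among its outgoing weights, including its readout weight. Our constructions give weight zero to the explicit time input.

\begin{lemma}\label{lem:replicate}
Suppose that the biases and initial values of a discriminator lie in $[-1,1]$, and that the costs in each layer sum to at most $1/2$. Then some clipped discriminator computes the same functional.
\end{lemma}
\begin{proof}
Replace each unit of cost $p$ by $\max(1,\lceil Mp\rceil)$ identical copies, and divide its outgoing weights equally between them. This leaves the functional unchanged and makes every weight at most $1/M$ in absolute value. For large $M$, each linear map has at most $M$ inputs.
\end{proof}

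\section{Upper bounds on the generalisation error}\label{app:gen}

\subsection{A norm that records Rademacher complexity}
In this appendix we include $t$ as a coordinate of $H$. With summation over repeated indices, \eqref{eq:cde} becomes $\dd H=V_j(H)\,\dd X^j$, where $V_0=(1,f)$ and $V_j=(0,g_j)$ for $j\geq1$.

Fix $n$ paths $Y_1,\ldots,Y_n$, with corresponding $X_1,\ldots,X_n$. A \emph{family} is a bounded array $u=(u^F_{i,a})$. Here $F$ ranges over all $\Lambda$-bounded discriminators, $i$ over the samples, and $a$ over a finite set that may depend on $F$. For example, the hidden states at a given time form a family. Functions and products act entrywise, and each $F$ applies its own weights. Let $\|u\|_\infty$ be the supremum of the absolute entries, and for $M\geq1$ set
\[
G(u)=\frac1{\sqrt n}\,\E_\xi\sup_{F,a}\Big|\sum_{i=1}^n\xi_iu^F_{i,a}\Big|,\qquad \|u\|_M=\|u\|_\infty+\frac{G(u)}M .
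\]
Then $G$ is a seminorm, and $G(u)\leq\sqrt n\|u\|_\infty$. Let $A$ be a weight matrix, $b$ a bias, $\varphi$ a Lipschitz function, and $x=(x_i)$ a scalar depending only on the sample. We have
\begin{align}
G(Au)&\leq\Lambda G(u),& G(b)&\leq\Lambda,\label{eq:rules1}\\
G(\varphi(u))&\leq2\operatorname{Lip}(\varphi)G(u)+|\varphi(0)|,& G(xu)&\leq2\max_i|x_i|\,G(u).\label{eq:rules2}
\end{align}
The first line follows from the triangle inequality and $\E|\sum_i\xi_i|\leq\sqrt n$, and the second from contraction. Moreover
\begin{equation}\label{eq:product}
G(uv)\leq4\big(\|u\|_\infty G(v)+\|v\|_\infty G(u)\big).
\end{equation}
To see this, rescale so that $\|u\|_\infty=\|v\|_\infty=1$, write $4uv=(u+v)^2-(u-v)^2$, and note that squaring is $4$-Lipschitz on $[-2,2]$.

\begin{lemma}\label{lem:calculus}
Let $\rho$ be smooth and let $h$ be a family of states with $G(h)\leq M$. Then for all families of states $u,v$,
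\[
\|V_j(h)\|_M\leq C,\qquad\|DV_j(h)u\|_M\leq C\|u\|_M,\qquad\|D^2V_j(h)[u,v]\|_M\leq C\|u\|_M\|v\|_M,
\]
where $C$ depends only on $L,\Lambda,\rho$. In particular it does not depend on $M$.
\end{lemma}
\begin{proof}
By \eqref{eq:rules1} and \eqref{eq:rules2}, the family $z$ of pre-activations at any layer has $G(z)\leq CM$. The functions $\rho'$, $\rho''$, $\tanh$, $\tanh'$ and $\tanh''$ are bounded and Lipschitz. Applying any of them to $z$ therefore gives a family with $\|\cdot\|_M\leq C$.

By the chain rule, each expression in the lemma is obtained from these families, and multilinearly from $u$ and $v$, through a bounded number of sums, entrywise products and multiplications by weight matrices. It remains to note that $\|Aw\|_M\leq\Lambda\|w\|_M$, and that $\|ww'\|_M\leq4\|w\|_M\|w'\|_M$ by \eqref{eq:product}.
\end{proof}

\subsection{Growth of the complexity along the flow}
\begin{proposition}\label{prop:rademacher}
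If $\rho$ is smooth, then every $\Lambda$-bounded $F$ satisfies $|F(Y)|\leq C\nu(X)$, and
\begin{equation}\label{eq:rademacher}
\E_\xi\sup_{F}\Big|\sum_{i=1}^n\xi_iF(Y_i)\Big|\leq\Big(\sum_{i=1}^ne^{C\nu(X_i)}\Big)^{1/2}.
\end{equation}
If $\rho$ is only Lipschitz, then \eqref{eq:rademacher} holds with $\lceil\len(X_i)\rceil$ in place of $\nu(X_i)$. In both cases $C=C(y,L,\Lambda,\rho)$.
\end{proposition}
\begin{proof}
Let $\rho$ be smooth and put $\alpha=2/5$. Suppose first that $\nu(X_i)=k$ for all $i$.

\emph{Step 1: changing the clocks.} Divide the domain of $X_i$ into $k$ intervals with $\omega\leq1$. On each such interval $[a,b]$, use
\[
t\longmapsto\frac{\omega(a,t)+t-a}{\omega(a,b)+b-a}
\]
as the new time. Reparameterisation does not change the terminal value of a CDE. All the samples are now Lipschitz paths on $[0,k]$. The denominator above is at most $2$, so by superadditivity every sample satisfies
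\begin{equation}\label{eq:holder}
|X_{st}|\leq2|t-s|^\alpha,\qquad|\XX_{st}|\leq2|t-s|^{2\alpha}
\end{equation}
whenever $s$ and $t$ lie between the same two consecutive integers. Let $H_t$ be the family of all hidden states at the new time $t$.

\emph{Step 2: a short interval.} Let $I$ be an interval of length $\delta$ between consecutive integers, and set $M=1+\sup_{t\in I}G(H_t)$. This is finite, as the vector fields are bounded and the paths have finite length. Put $V_{jl}=(DV_l)V_j$ and
\[
R_{st}=H_{st}-V_j(H_s)X^j_{st}-V_{jl}(H_s)\XX^{jl}_{st},\qquad r=\sup_{s<t\text{ in }I}\frac{\|R_{st}\|_M}{|t-s|^{3\alpha}} .
\]
The drivers are Lipschitz, so $\|R_{st}\|_\infty=O(|t-s|^2)$ with a constant depending on the samples. Hence $r<\infty$.

Lemma \ref{lem:calculus} applies throughout the convex hull of $\{H_t:t\in I\}$. Together with \eqref{eq:rules2} and \eqref{eq:holder}, it gives
\begin{equation}\label{eq:increments}
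\|H_{st}\|_M\leq C(1+r\delta^\alpha)|t-s|^\alpha,\qquad\|H_{st}-V_j(H_s)X^j_{st}\|_M\leq C(1+r\delta^\alpha)|t-s|^{2\alpha}.
\end{equation}
For $s<u<t$, Chen's identity gives
\[
R_{st}-R_{su}-R_{ut}=\big[V_l(H_u)-V_l(H_s)-V_{jl}(H_s)X^j_{su}\big]X^l_{ut}+\big[V_{jl}(H_u)-V_{jl}(H_s)\big]\XX^{jl}_{ut}.
\]
By Lemma \ref{lem:calculus}, the second bracket has norm at most $C\|H_{su}\|_M$. With $h_\theta=H_s+\theta H_{su}$, the first bracket equals
\[
\int_0^1DV_l(h_\theta)\big(H_{su}-V_j(H_s)X^j_{su}\big)\,\dd\theta+\int_0^1\big(DV_l(h_\theta)-DV_l(H_s)\big)V_j(H_s)X^j_{su}\,\dd\theta .
\]
By Lemma \ref{lem:calculus} and \eqref{eq:increments}, its norm is at most $C(1+r\delta^\alpha)|t-s|^{2\alpha}$. Taking $u$ to be the midpoint of $[s,t]$, we conclude that
\[
r\leq2^{1-3\alpha}r+C(1+r\delta^\alpha).
\]
Since $3\alpha>1$, this forces $r\leq C$ once $\delta$ is below a constant. Then $\|H_{st}\|_M\leq C\delta^\alpha$ on $I$. Fix $\delta$ to be the reciprocal of an integer, small enough that this bound is at most $1/2$. If $s$ is the left endpoint of $I$, we have shown that for $t\in I$,
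\[
\|H_{st}\|_\infty\leq\tfrac12,\qquad G(H_t)\leq G(H_s)+\tfrac12M .
\]
The second inequality implies $M\leq2(1+G(H_s))$.

\emph{Step 3: iteration.} There are $k/\delta$ such intervals, and $G(H_0)\leq\Lambda$. So $\|H_k\|_\infty\leq Ck$ and $G(H_k)\leq e^{Ck}$. Applying the readout gives $|F(Y_i)|\leq Ck$, and bounds the left side of \eqref{eq:rademacher} by $e^{Ck}\sqrt n$.

For general samples, let $n_k$ be the number with $\nu(X_i)=k$. Splitting the sum into these groups bounds the left side of \eqref{eq:rademacher} by
\[
\sum_{k\geq1}e^{Ck}\sqrt{n_k}\leq\Big(\sum_{k\geq1}e^{-k}\Big)^{1/2}\Big(\sum_{k\geq1}n_ke^{(2C+1)k}\Big)^{1/2},
\]
which proves \eqref{eq:rademacher}.

\emph{Lipschitz activations.} Suppose all the samples have length at most $k$. Parameterise each by arc length, and hold it constant once it ends. Rules \eqref{eq:rules1} and \eqref{eq:rules2} give $G(V_j(h))\leq C(1+G(h))$, and hence
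\[
G(H_t)\leq\Lambda+C\int_0^t(1+G(H_s))\,\dd s.
\]
By Gr\"onwall's inequality $G(H_k)\leq e^{Ck}$. Now group the samples as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth-gen} and of the upper bound in Theorem \ref{thm:relu-gen}]
For smooth $\rho$, symmetrisation, Proposition \ref{prop:rademacher} and Jensen's inequality give
\[
\E\sup_F|\E_{P_n}F-\E_PF|\leq\frac2{\sqrt n}\big(\E e^{C\nu(X)}\big)^{1/2}.
\]
For the ReLU the same holds with $\lceil\len(X)\rceil$ in place of $\nu(X)$. Lemma \ref{lem:moments} completes both proofs.
\end{proof}

\section{Comparison with the Wasserstein distance}\label{app:metric}
Here we prove Theorem \ref{thm:smooth-metric}. The LipSwish function satisfies $|\rho'|\leq1$, $\rho''>0$ on $[-1,1]$, and $\rho(x)-\rho(-x)=0.909x$. The last identity lets two units pass a value through a layer exactly.

\subsection{A small loss implies a small Wasserstein distance}
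By Lemma \ref{lem:moments}, $\E\|Y-Y^{(N)}\|_\infty\leq CN^{-2/5}$. So it suffices to compare the laws of the interpolated paths, and in this subsection we write $Y$ for $Y^{(N)}$. Put $D=D_N(P,Q)$. As $\Ito$ has bounded diameter, we may assume that $D$ is small. Let $k$ be a large integer and $R=k^{1/40}$.

\paragraph{Encoding} Let $t_1<\cdots<t_k$ be the order statistics of $k$ independent uniform times, and let $i_1,i_2,\ldots$ cycle through $1,\ldots,y$. Given $Y$ and the times, draw independent signs $B_l$ with means $\rho'(Y^{i_l}_{t_l}/R)$. Put $\pi_{\pm}=(1\pm\rho')/2$. For $b\in\{\pm1\}^k$ we then have $\P(B=b\mid Y)=k!\,I_b(Y)$, where
\[
I_b(Y)=\int_{0<t_1<\cdots<t_k<1}\ \prod_{l=1}^k\pi_{b_l}\big(Y^{i_l}_{t_l}/R\big)\,\dd t_1\cdots\dd t_k .
\]

\paragraph{Decoding} Divide $\{1,\ldots,k\}$ into $\lfloor\sqrt k\rfloor$ consecutive groups of nearly equal size. For each group and each coordinate $i$, average the $B_l$ with $i_l=i$. Project the average onto $\rho'([-1,1])$, invert $\rho'$ on $[-1,1]$, and multiply by $R$. Place the resulting vector at time $l/k$, where $l$ is the first index of the group. Interpolate linearly, and extend by constants to $[0,1]$. This defines a path $\widehat Y(B)$ bounded by $R$.

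Suppose $\|Y\|_\infty\leq R$. The inverse of $\rho'$ is Lipschitz and increasing. It maps the conditional mean of each average to a point between the smallest and largest of the corresponding values $Y^i_{t_l}/R$. Therefore
\[
\|\widehat Y-Y\|_\infty\leq C\|Y\|_{2/5}\Big(k^{-1/2}+\max_l|t_l-l/k|\Big)^{2/5}+CR\,\Gamma,
\]
where $\Gamma$ is the largest deviation of an average from its conditional mean. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\max_l|t_l-l/k|\leq Ck^{-1/2}$, and Hoeffding's inequality gives $\E\Gamma\leq Ck^{-1/4}\sqrt{\log k}$. The event $\|Y\|_\infty>R$ contributes at most $2R^{-8}\E\|Y\|_\infty^9$ to the mean error. So under both $P$ and $Q$,
\begin{equation}\label{eq:decode}
\E\|\widehat Y(B)-Y\|_\infty\leq Ck^{-1/5}.
\end{equation}

\paragraph{A discriminator for $I_b$} Let $\eta\in(0,1]$ and $\lambda=c/k$. Use the states $Y^i/2$, which have constant vector fields, and states $Z_0\equiv\eta$ and $Z_1,\ldots,Z_k$. The latter start from zero and obey
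\[
\dot Z_l=\tanh(\lambda^Ls_l),\qquad s_l=\frac{\lambda Z_{l-1}}2+\frac{b_l}2\Big(\rho\big(Y^{i_l}/R+\lambda Z_{l-1}\big)-\rho\big(Y^{i_l}/R\big)\Big).
\]
The output is $\lambda Z_k(1)$. Each $s_l$ is a combination of four first-layer units, and it is passed through each later layer by two units. All of these units, and the $Z_l$, have cost at most $2\lambda$. The states $Y^i/2$ have cost $2/R$. So Lemma \ref{lem:replicate} applies if $c$ is small and $k$ is large.

Since $|s_l|\leq|Z_{l-1}|$, induction gives $|Z_l|\leq\eta$ on $[0,1]$. By Taylor's theorem,
\[
\dot Z_l=\lambda^{L+1}\pi_{b_l}(Y^{i_l}/R)Z_{l-1}+O(\eta^2),
\]
uniformly in $Y$. A second induction gives $|Z_k(1)-\eta\lambda^{(L+1)k}I_b(Y)|\leq Ck\eta^2$. Hence
\[
|\E_PI_b-\E_QI_b|\leq\lambda^{-(L+1)k}\Big(\frac D{\lambda\eta}+Ck\eta\Big).
\]
Take $\eta=\sqrt D$, or let $\eta\to0$ if $D=0$. Multiplying by $k!$ and summing over $b$ shows that the two laws of $B$ are within $k^{Ck}\sqrt D$ in total variation. By \eqref{eq:decode} and the bound $\|\widehat Y\|_\infty\leq R$, the Wasserstein distance between the interpolated laws is at most
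\[
Ck^{-1/5}+2Rk^{Ck}\sqrt D .
\]
Choosing $k=\lfloor c\log(1/D)/\log\log(1/D)\rfloor$, or letting $k\to\infty$ if $D=0$, proves \eqref{eq:modulus}.\qed

\subsection{A small Wasserstein distance implies a small loss}
Let $N_j$ be any sequence. Couple $Y\sim P_j$ and $Y'\sim Q_j$ so that $\E\|Y-Y'\|_\infty\to0$. Let $X$ and $X'$ be their time-augmented interpolations with $N=N_j$. Then $\E\|X-X'\|_\infty\to0$ as well.

Fix $t$ and an integer $M$. Partition $[0,t]$ using every $\lceil N/M\rceil$-th grid time, together with the last grid time not exceeding $t$. This gives at most $M+2$ intervals $[u,v]$. By Chen's identity,
\[
\XX_{0t}=\sum_{[u,v]}\Big(X_{0u}\otimes X_{uv}+\tfrac12X_{uv}^{\otimes2}\Big)+\sum_l\operatorname{Anti}\big(X_{u(l),l/N}\otimes\Delta_l\big).
\]
Here $l$ runs over the complete grid cells in $[0,t]$, $u(l)$ is the last partition point not exceeding $l/N$, and $\operatorname{Anti}$ is the antisymmetric part. The second sum is an It\^o integral whose integrand has $L^2$ norm at most $CM^{-1/2}$. So it has $L^2$ norm at most $CM^{-1/2}$, uniformly in $N$. For fixed $M$, the first sums for $X$ and $X'$ differ by $o(1)$ in probability. Hence $\XX_{0t}-\XX'_{0t}\to0$ in probability, for every $t$.

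By Lemma \ref{lem:moments}, the H\"older seminorms with $\alpha=9/20$ are bounded in probability. Equicontinuity and Chen's identity now give $\sup_{s,t}|\XX_{st}-\XX'_{st}|\to0$. Interpolating between H\"older exponents gives
\[
\|X-X'\|_{2/5}+\|\XX-\XX'\|_{4/5}\to0\quad\text{in probability}.
\]

All clipped discriminators together form one CDE on the $\ell^\infty$ sum of their state spaces. Its vector fields are $C^3_b$, because $\tanh$ is bounded and both $\rho$ and $\tanh$ have bounded derivatives of orders one to four. By Lyons' continuity theorem, $\sup_F|F(Y)-F(Y')|\to0$ in probability. This supremum is at most $C(\nu(X)+\nu(X'))$ by Proposition \ref{prop:rademacher}, so it is uniformly integrable by Lemma \ref{lem:moments}. Therefore $D_{N_j}(P_j,Q_j)\to0$. As the sequence $N_j$ was arbitrary, this completes the proof of Theorem \ref{thm:smooth-metric}.\qed

\section{ReLU discriminators}\label{app:relu}
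Throughout this appendix $\rho$ is the ReLU, $L\geq2$, and $P\in\Ito$ is non-degenerate. There is $c_1>0$ such that for all sufficiently small $\delta$ and all $x\in\reals$,
\begin{equation}\label{eq:anti}
\P\big(|Y^1_{s+\delta}-Y^1_s-x|\geq c_1\sqrt\delta\ \big|\ \mathcal F_s\big)\geq c_1 .
\end{equation}
Indeed, the martingale part of the increment, minus $x$, has conditional second moment at least $\delta/K+x^2$ and fourth moment at most $C(\delta+x^2)^2$. So the Paley--Zygmund inequality applies, and the drift contributes only $O(\delta)$.

\subsection{Recognising a list of templates}
Fix $0<t_0<1$ and put $h=(1-t_0)/10$. Let $s_1,\ldots,s_M\in[0,t_0]$, $\eta\in(0,1)$ and $\tau\in(0,h]$. A \emph{template} is an array $x=(x_l^i)_{l\leq M,\,i\leq y}$ with entries in $[-1/\eta,1/\eta]$. Given a list of templates, define
\[
d(Y)=\min_x\sum_{l,i}\big|Y^{(N),i}_{s_l}-x^i_l\big| .
\]
Call $Y$ \emph{steady} if $\sum_{l,i}\osc\big(Y^{(N),i};[s_l,s_l+\tau]\big)\leq\eta$, where $\osc$ denotes the oscillation.

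\begin{proposition}\label{prop:gate}
For every $\beta>0$ there are $c_0,C,R>0$, depending only on $y,K,L,t_0,\beta$, with the following property. Suppose that $N\geq C\log^2\big(2nM/(\eta\tau)\big)$. Then there is a set of paths $\mathcal G$ with $P(\mathcal G)\geq1-\beta$, on which $\|Y^{(N)}\|_{2/5}\leq R$, such that for every list of at most $n$ templates some clipped discriminator $F$ satisfies:
\begin{enumerate}
\item[(i)] $0\leq F\leq c_0$ everywhere;
\item[(ii)] $F(Y)=0$ if $Y$ is steady and $d(Y)\geq4\eta$;
\item[(iii)] $F(Y)=c_0$ if $Y$ is steady, $d(Y)\leq\eta$ and $Y\in\mathcal G$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $Y$ for $Y^{(N)}$. All states start from zero. One of them, $z$, receives a small deposit if $Y$ matches a template. This deposit is then amplified and read out.

We will use Lemma \ref{lem:replicate}. Let $a$ be a small absolute constant. The costs in each layer will sum to at most an absolute multiple of $a$, and so to at most $1/2$. Values are passed through surplus layers using $x=\rho(x)-\rho(-x)$. For $\theta\geq0$, write
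\begin{equation}\label{eq:clip}
\clip(u,\theta)=\max(-\theta,\min(u,\theta))=\rho(u+\theta)-\rho(u-\theta)-\rho(\theta).
\end{equation}

\emph{Step 1: timers and recorders.} One state, of cost $a$, has constant drift and equals $t/2$. Using it, two first-layer units give a ramp on any time interval of length $\ell$, and three give a tent. With a bounded number of units of cost at most $p$ in each layer, we can therefore build either of the following states.

A \emph{timer} is a deterministic state $\theta_t\geq0$. It rises monotonically from zero on one interval of length $\ell$, stays constant, and falls monotonically to zero on a later interval of length $\ell$. Its drift is the $\tanh$ of a tent followed by the negative of that tent. Its height can be any number up to $cp^L\ell^2$.

A \emph{recorder} is a state $\int_0^t\psi(s)\,\dd Y^i_s$, where $\psi$ moves monotonically between $0$ and $A$ on an interval of length $\ell$ and is otherwise constant. Here $A$ can be any number up to $cp^L\ell$. Integrate by parts, recalling that $Y_0=0$. After the interval, the recorder equals $A\bar Y$ if $\psi$ falls, and $A(Y^i_t-\bar Y)$ if $\psi$ rises, where $\bar Y$ is a weighted average of $Y^i$ over the interval.

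\emph{Step 2: the deposit.} Let $p=a/(nMy)$ and $A=cp^L\eta\tau$. Use falling recorders $u^i_l$ for $Y^i$ on the intervals $[s_l,s_l+\tau]$. Use also a timer $\theta$, supported in $[t_0+h,t_0+2h]$, which stays at height $3\eta A$ for a time $h/3$. Give $z$ the drift
\[
\tanh\bigg(p^{L+1}\sum_x\rho\Big(\theta_t-\sum_{l,i}|u^i_l-Ax^i_l|\Big)\bigg).
\]
The first layer computes the absolute values, and the second has one unit for each template. There are $O(nMy)$ units in each layer, each of cost at most $p$. The biases are at most $1$ because $A\leq\eta$.

The drift vanishes whenever $\theta_t=0$. For steady $Y$, once the recordings are complete, $A^{-1}\sum_{l,i}|u^i_l-Ax^i_l|$ is within $\eta$ of $\sum_{l,i}|Y^i_{s_l}-x^i_l|$. So if $d(Y)\geq4\eta$, the drift vanishes at all times. If $d(Y)\leq\eta$, then at time $t_0+2h$,
\begin{equation}\label{eq:deposit}
z\geq\frac h3\tanh(p^{L+1}A\eta)\geq\Big(\frac{\eta\tau}{2nM}\Big)^{C}.
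\end{equation}

\emph{Step 3: the bets.} Consider any collection of non-overlapping \emph{blocks} $[s,s+\delta]$ inside $[t_0+2h,1-h]$, with lengths $\delta\leq1/2$ that may differ. Give each block a recorder for $Y^1$ that rises on $[s,s+\delta^3]$. Give it also a timer that rises on $[s+\delta^3,s+2\delta^3]$ and falls on $[s+\delta-\delta^3,s+\delta]$. All units belonging to this block have cost at most $a\delta$. Their total cost over all blocks is $O(a)$, since the lengths sum to at most one.

Using \eqref{eq:clip}, the first layer of $g$ clips each recorder by its timer, and also computes $\rho(az)$. The second layer clips the sum over blocks by $a^2\rho(z)$. The remaining $L-1$ linear maps each multiply by $a$. Put $\kappa=a^{L+1}$. By positive homogeneity, the resulting term in the equation for $z$ is
\begin{equation}\label{eq:z}
\tanh\big(\clip(\gamma_t,\kappa\rho(z_t))\big)\,\dd Y^1_t ,
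\end{equation}
where $\gamma$ vanishes outside the blocks, and on each block
\[
\gamma_t=\clip\big(A'(Y^1_t-\bar Y),\theta_t\big).
\]
Here $\bar Y$ is an average of $Y^1$ over $[s,s+\delta^3]$, and $\theta$ is a multiple of the block's timer. All the scale factors are bounded below by a fixed power of $\delta$. So there is $C_1=C_1(L)$ such that we can take $A'=\delta^{C_1}$, and give $\theta$ any height $\varepsilon\leq\delta^{C_1}$. We call $\varepsilon$ the \emph{stake} of the block.

\emph{Step 4: the gain on one block.} Suppose that
\begin{equation}\label{eq:block-conditions}
\varepsilon\leq\delta^{C_1+1},\qquad\osc(Y^1;I)\leq\delta\ \text{ for every interval $I$ of length }2\delta^3.
\end{equation}
Define $\Psi(\theta,x)=\int_0^x\tanh(\clip(A'v,\theta))\,\dd v$. This function is non-negative and $C^1$, it vanishes when $\theta=0$, and
\[
\partial_\theta\Psi(\theta,x)=\tanh'(\theta)\,\rho(|x|-\theta/A').
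\]
By the chain rule, for $t$ in the block,
\[
\int_s^t\tanh(\gamma_r)\,\dd Y^1_r=\Psi(\theta_t,Y^1_t-\bar Y)-\int_s^t\rho\big(|Y^1_r-\bar Y|-\theta_r/A'\big)\,\dd(\tanh\theta_r).
\]
While the timer rises, the last integrand is at most $\delta$. While it falls, the integrand is non-negative and at least $|Y^1_{s+\delta}-Y^1_s|-3\delta$. Since $\varepsilon/2\leq\tanh\varepsilon\leq\varepsilon$, we obtain
\begin{equation}\label{eq:gain}
\int_s^t\tanh(\gamma_r)\,\dd Y^1_r\geq-\varepsilon\delta,\qquad\int_s^{s+\delta}\tanh(\gamma_r)\,\dd Y^1_r\geq\varepsilon\Big(\tfrac12|Y^1_{s+\delta}-Y^1_s|-4\delta\Big).
\end{equation}

\emph{Step 5: the schedule.} We will choose constants $B\in\mathbb N$, $R$ and $j_0$, in this order. Given them, choose an integer $J\geq j_0$ such that the right side of \eqref{eq:deposit} is at least $2^{1-J}/\kappa$. We can take $J\leq C\log(2nM/(\eta\tau))$.

Beginning at the first grid time after $t_0+2h$, run consecutive \emph{rounds} $j=J,J-1,\ldots,j_0$. Put $m_j=\min(j^2,J)$, so that $j\leq m_j\leq j^2$. Round $j$ consists of $Bm_j$ blocks, each with stake $\varepsilon_j=2^{-j}$. Their common length $\delta_j$ is a multiple of $1/N$ satisfying
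\[
\frac h{Bm_j^2}\leq\delta_j\leq\frac{2h}{Bm_j^2}.
\]
Such lengths exist if $N\geq BJ^2/h$, which follows from the hypothesis on $N$. The rounds take total time at most $2h\sum_j1/m_j\leq6h$, so they end by $1-h$.

Let $\mathcal G$ be the set of paths such that $\|Y\|_{2/5}\leq R$ and, in every round,
\begin{equation}\label{eq:variation}
\sum_{\text{blocks}}|Y^1_{s+\delta_j}-Y^1_s|\geq8/\kappa .
\end{equation}
This set does not depend on the templates. The blocks have grid endpoints, so \eqref{eq:anti} applies to them when $j_0$ is large. By Azuma's inequality, outside an event of probability $e^{-cm_j}\leq e^{-cj}$, at least a fraction $c_1/2$ of the increments in round $j$ have size at least $c_1\sqrt{\delta_j}$. The sum in \eqref{eq:variation} is then at least $\frac12c_1^2\sqrt{Bh}$.

Choose $B$ so that this is at least $8/\kappa$. By Lemma \ref{lem:moments}, choose $R$ so that $\|Y\|_{2/5}>R$ has probability at most $\beta/2$. Finally, choose $j_0$ so large that $\sum_{j\geq j_0}e^{-cj}\leq\beta/2$, that \eqref{eq:anti} holds for each $\delta_j$, and that
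\[
\delta_j\leq\tfrac12,\qquad2^{-j}\leq\delta_j^{C_1+1},\qquad R(2\delta_j^3)^{2/5}\leq\delta_j\qquad\text{for all }j\geq j_0.
\]
This is possible independently of $J$, because $cj^{-4}\leq\delta_j\leq Cj^{-2}$. Then $P(\mathcal G)\geq1-\beta$, and on $\mathcal G$ every block satisfies \eqref{eq:block-conditions}.

\emph{Step 6: doubling.} In case (ii), $z$ has no drift, and \eqref{eq:z} vanishes at $z=0$. By uniqueness of solutions, $z\equiv0$.

In case (iii), we claim that $z\geq2\varepsilon_j/\kappa$ at the start of round $j$. For $j=J$ this follows from \eqref{eq:deposit}. Suppose it holds for some $j$. During that round, let $\tilde z$ start from the same value as $z$ and obey $\dd\tilde z=\tanh(\gamma)\,\dd Y^1$. By \eqref{eq:gain},
\[
\kappa\tilde z_t\geq(2-4\kappa)\varepsilon_j\geq\varepsilon_j\geq|\gamma_t|
\]
throughout the round. So the outer clipping in \eqref{eq:z} is inactive along $\tilde z$, and $z=\tilde z$ by uniqueness. By \eqref{eq:gain} and \eqref{eq:variation}, the round increases $z$ by at least $(4/\kappa-4)\varepsilon_j\geq2\varepsilon_j/\kappa$. It therefore ends with $z\geq2\varepsilon_{j-1}/\kappa$, which proves the claim. In particular $z\geq2^{-j_0}$ on $[1-h,1]$.

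\emph{Step 7: the output.} Let $\theta^*$ be a fixed timer supported in $[1-h,1]$, with positive height at most $2^{-j_0}$. Add a final state with drift
\[
\tanh\Big(\kappa\big(\rho(z)-\rho(z-\theta^*)\big)\Big)=\tanh\big(\kappa\min(\rho(z),\theta^*)\big),
\]
and let $F$ be $a$ times its terminal value. Then (i)--(iii) hold with $c_0=a\int_0^1\tanh(\kappa\theta^*_t)\,\dd t$.
\end{proof}

\subsection{The lower bound in Theorem \ref{thm:relu-gen}}
Apply Proposition \ref{prop:gate} with $t_0=1/2$ and $\beta=1/10$. Let $M=\lceil C_2\log2n\rceil$, with $C_2$ a large constant. Take $s_l=l\delta$, where $\delta\in[1/(4M),1/(2M)]$ is a multiple of $1/N$. Put
\[
\eta=\min\big(c_1\sqrt\delta/4,\,1/R\big),\qquad\tau=\min\big(h,\,(\eta/(MyR))^{5/2}\big).
\]
Then $\log(2nM/(\eta\tau))\leq C\log2n$. So all the requirements on $N$ hold when $2n\leq e^{c\sqrt N}$.

Every path in $\mathcal G$ is steady, and its values at the $s_l$ form a template. Take as the list the templates of those samples that lie in $\mathcal G$, and let $F$ be the resulting discriminator. By (i) and (iii), $\E_{P_n}F\geq c_0P_n(\mathcal G)$.

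Now let $Y\sim P$ be independent of the samples. If $d(Y)<4\eta$, then for some template, each of the $M$ increments $Y^1_{l\delta}-Y^1_{(l-1)\delta}$ differs by less than $c_1\sqrt\delta$ from the corresponding increment of the template. By \eqref{eq:anti} and a union bound, this has probability at most $n(1-c_1)^M\leq1/10$. So (i) and (ii) give $\E_PF\leq c_0/5$. Therefore
\[
\E D_N(P_n,P)\geq c_0\big(P(\mathcal G)-\tfrac15\big)\geq\tfrac7{10}c_0,
\]
as required.\qed

\subsection{Proof of Theorem \ref{thm:relu-metric}}
\paragraph{Lower bound} Suppose $\TV_t(P,Q)\geq v$. By inner regularity, there are disjoint compact sets $\mathcal A,\mathcal B\subset C([0,t];\reals^y)$ with $P(\mathcal A)+Q(\mathcal B)\geq1+3v/4$. By compactness, there are times $s_1,\ldots,s_M\leq t$ and a number $\eta\in(0,1)$ such that
\[
\sum_{l,i}|x^i(s_l)-\tilde x^i(s_l)|\geq5\eta\qquad\text{for all }x\in\mathcal A,\ \tilde x\in\mathcal B,
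\]
and such that $\mathcal A$ is bounded by $1/\eta$. Take the templates from a finite $\eta/2$-net of $\mathcal A$ for this pseudometric. Choose $\tau$ so small that $\sum_{l,i}\osc(Y^i;[s_l,s_l+\tau])\leq\eta/2$ with probability at least $1-v/8$, under both $P$ and $Q$.

None of these choices depends on $N$. So Proposition \ref{prop:gate}, with $t_0=t$ and $\beta=v/4$, supplies a discriminator $F_N$ for all large $N$. Since $Y^{(N)}\to Y$ uniformly for every continuous path,
\[
\liminf_N\E_PF_N\geq c_0\Big(P(\mathcal A)-\frac v8-\frac v4\Big),\qquad\limsup_N\E_QF_N\leq c_0\Big(1-Q(\mathcal B)+\frac v8\Big).
\]
Subtracting gives \eqref{eq:tv-lower} with $c=c_0v/4$.

\paragraph{Upper bound} The vector fields of a clipped discriminator are bounded and $1$-Lipschitz in the maximum norm. So over one grid cell,
\[
\big|H_{(l+1)/N}-H_{l/N}-V_j(H_{l/N})\Delta^j_l\big|\leq C|\Delta_l|^2 .
\]
Apply the readout and sum over the cells between two grid times $s<s'$. The main terms form an It\^o integral with a bounded integrand, and the remainders have total $L^2$ norm at most $C(s'-s)$. Hence $\|m\cdot(H_{s'}-H_s)\|_{L^2}\leq C\sqrt{s'-s}$, under both $P$ and $Q$.

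Let $s$ be the last grid time not exceeding $t$, and put $\Phi=m\cdot H_s$. Then $\Phi$ depends only on the path up to time $t$. Under both laws, $\|\Phi\|_{L^2}\leq C$ and $\|F-\Phi\|_{L^2}\leq C\sqrt{1-t+1/N}$. By the Cauchy--Schwarz inequality,
\[
|\E_P\Phi-\E_Q\Phi|\leq\big(\E_P\Phi^2+\E_Q\Phi^2\big)^{1/2}\big(2\TV_t(P,Q)\big)^{1/2}.
\]
This proves \eqref{eq:tv-upper}. The final assertion of the theorem follows from \eqref{eq:tv-lower} in one direction, and from \eqref{eq:tv-upper} with $t\uparrow1$ in the other.\qed

\end{document}
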